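# Multiagent Matroid Upgrading with Random Outcomes: An Approximation Scheme for Total Savings, and When Greedy Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiagent matroid upgrading when the outcome of an upgrade is learned only by attempting it. Outcomes are independent, with known finite distributions, and a planner makes at most $k$ attempts adaptively.

For a weighted sum of the agents' costs, we give a randomized polynomial-time approximation scheme (PTAS) for the expected saving, measured against the best adaptive policy. The scheme works for all matroids and, more generally, for M♮-concave payoffs. It therefore extends the PTAS for adaptive ProbeMax from rank one to every matroid, where the best known ratio was $1-1/e$.

When attempts simply succeed or fail, with a probability that depends only on the agent, we prove that adaptive greedy is exactly optimal for sums of non-decreasing convex functions of the agents' costs. A second greedy rule is optimal for the minimax objective. Choosing all attempts in advance admits no PTAS unless P = NP, even for one graph and one success probability.

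## 1 Introduction

A planner who improves the infrastructure of several agents rarely knows what each intervention will achieve. A repair may fail, and a successful one may make other repairs pointless. A limited quota should therefore be spent in response to what has been observed.

Ma, Peng, Xu, Xu and Zhang [10] introduced the deterministic *multiagent matroid upgrading problem*. Each agent $i\in[n]$ owns a matroid on its own part of a ground set $E$ and pays the cost $\Delta_i$ of a cheapest basis. Upgrading $e$ lowers its cost from $\hat c(e)$ to $\check c(e)$. They show that $k$ greedy upgrades minimize $\sum_iF_i(\Delta_i)$ for non-decreasing convex $F_i$.

We let the costs $\check c(e)\in[0,\hat c(e)]$ be independent random variables with explicitly given finite distributions. An *attempt* on $e$ reveals and installs $\check c(e)$, and each element can be attempted once. A *policy* chooses each attempt from the outcomes so far and never makes more than $k$ attempts. The problem is

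$$\min_{\text{policies}}\ \mathbb E\sum_{i\in[n]}F_i(\Delta_i).$$

The *saving* of a run is the initial objective value minus the final one. Matroids are given by independence oracles.

### 1.1 Applications

**Network repair.** Each site keeps a spanning tree, and a central team can service $k$ links. The benefit of servicing a link depends on faults that are discovered during the work.

**Interviewing.** A firm interviews $k$ candidates, learns their quality, and fills positions for which they are eligible. The sets of candidates that can be hired together form a transversal matroid.

### 1.2 Our Contributions

Greedy is no longer optimal in general. Let $k=2$. One agent has two parallel links, of which the first saves $1$ surely and the second saves $2$ with probability $0.49$. Another agent has a link that saves $1/2$ surely. Greedy saves $1.5$, while starting with the risky link saves $1.735$ in expectation.

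> **Main Theorem 1.** Suppose every $F_i$ is linear and non-decreasing. For each fixed $\varepsilon>0$, there is a randomized polynomial-time policy whose expected saving is at least $1-\varepsilon$ times that of an optimal policy.

The exponent of the running time grows very quickly with $1/\varepsilon$.

The proof has three ingredients. When all outcomes are small, an index policy with a suitably rising price meets a hard quota almost without loss. For rare large outcomes, we partition the elements into a constant number of classes whose members are nearly interchangeable. Finally, we show that every instance splits into one part of each kind.

Our second result identifies a stochastic setting in which the theorem of [10] survives exactly.

> **Main Theorem 2.** Suppose an attempt on an element $e$ of agent $i$ installs a known cost $\check c(e)$ with probability $p_i$ and otherwise changes nothing. Then adaptive greedy is optimal for all non-decreasing convex $F_i$ and every $k$.

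**Connection to ProbeMax.** In ProbeMax, one probes $k$ independent random variables and keeps the largest. Fu, Li and Xu [5] gave a PTAS for the adaptive problem, and Segev and Singla [14] gave an efficient PTAS. If the $r$ largest values may be kept, Epstein and Ma [4] obtain a ratio that tends to $1$ as $r$ grows. If an independent set of a general matroid may be kept, the best ratio we know of is $1-1/e$, from stochastic submodular maximization [1, 8]. Theorem 3.1 gives a PTAS for every matroid.

### 1.3 Other Related Works

The deterministic single-agent problem is a color-constrained basis problem of the kind solved by Gabow and Tarjan [6]. If probes have a price and there is no quota, Weitzman's index policy [16] is optimal. Kleinberg, Waggoner and Weyl [9] explained this through capped values, and Singla [15] extended it to matroids. Lemma 4.1 builds on their argument. The additional difficulty here is that the quota must hold in every run.

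Our partition lemma is in the spirit of the stable regularity lemma of Malliaris and Shelah [11]. Compressing very rare outcomes is a device used in [5]. Section 7.2 uses the familiar optimality of myopic play for deteriorating bandits [7]. Non-adaptive matroid selection under worst-case dependence is studied in [17].

### 1.4 Paper Organization

Section 2 defines a general probing problem, and Section 3 reduces it to an additive approximation. Sections 4 and 5 develop two tools, which Section 6 combines. Section 7 proves Main Theorem 2. Section 8 treats the minimax objective and non-adaptive plans.

## 2 Preliminaries

A function $u:2^E\to\mathbb R\cup\{-\infty\}$ is *M♮-concave* if, for all $I,J$ and $e\in I\setminus J$, the sum $u(I)+u(J)$ is at most $u(I-e)+u(J+e)$, or at most $u(I-e+e')+u(J+e-e')$ for some $e'\in J\setminus I$. The *probing problem* is as follows.

- **Input:** a value oracle for an M♮-concave $u$ with $u(\emptyset)=0$ and finite singleton values, independent variables $X_e$ with explicit finite distributions, and a quota $k$. All data are rational.
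- **Output:** a policy that adaptively probes a set $P$ with $|P|\le k$.
- **Objective:** maximize $\mathbb E\max_{I\subseteq P}\big(u(I)+X(I)\big)$, where $X(I)=\sum_{e\in I}X_e$. The optimum is $\mathrm{OPT}(k)$.

We use these standard facts [12]. M♮-concave functions are submodular and can be maximized in polynomial time. The class is closed under adding linear functions, fixing or maximizing out some elements, and passing to $S\mapsto\max_{I\subseteq S}u(I)$. Moreover, the conjugate $f(x)=\max_I(u(I)+x(I))$ satisfies

$$f(x)+f(y)\ge f\big((x-\alpha\mathbf 1)\vee y\big)+f\big(x\wedge(y+\alpha\mathbf 1)\big)\qquad(\alpha\ge0),\tag{1}$$

where $\vee$ and $\wedge$ are coordinatewise maximum and minimum.

**Upgrading is a special case.** Absorb the slopes of the $F_i$ into the costs, take the direct sum of the matroids, and delete loops. Put $X_e=\hat c(e)-\check c(e)$ and

$$u(I)=\min_{B}\hat c(B)-\min_{B\supseteq I}\hat c(B),$$

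with $B$ ranging over bases. The payoff is then the saving. To see that $u$ is M♮-concave, double every element, weight the bases by $-\hat c$, and maximize out one copy. Matroid ProbeMax is the case where $u$ is $0$ on independent sets and $-\infty$ elsewhere.

**Normalization Assumption.** Subtract $\sum_{e\in I}u(\{e\})$ from $u(I)$, and replace $X_e$ by $(X_e+u(\{e\}))^+$. This preserves payoffs. We may thus assume that $u$ vanishes on singletons, that $u$ is non-increasing, and that $X\ge0$. The payoff is $f(X_P)$, where a subscript sets all other coordinates to zero.

For $B$ with $u(B)$ finite, let $d(e\mid B)=u(B)-u(B+e)\in[0,\infty]$. We set $d(e\mid B)=\infty$ for $e\in B$.

**Lemma 2.1.** The following hold for non-negative vectors.

(a) $f$ is non-decreasing, convex and submodular, and $f(0)=0$. Hence $f(x\vee y)\le f(x)+f(y)$, and $\sum_h\big(f(x)-f(x_{E\setminus A_h})\big)\le f(x)$ for disjoint sets $A_h$.

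(b) If $x_e=0$, then $f(x+a\mathbf 1_e)=f(x)+(a-\theta_e(x))^+$ for a threshold $\theta_e(x)\ge0$ that is non-decreasing in $x$.

(c) If $y\le\delta\mathbf 1$, then $f(x\vee y)\ge f(x)+f(y)-\delta\,|\operatorname{supp}x|$.

(d) If $d(e\mid B)\ge\tau$ for all $e\in C$, then $f(\tau\mathbf 1_C)\le\tau|B|$.

*Proof.* Submodularity is (1) with $\alpha=0$, and the rest of (a) is immediate. For (b), maximize separately over sets with and without $e$. The threshold is monotone by submodularity.

For (c), apply (1) to $x\vee y$ and $0$ with $\alpha=\delta$. This gives $f(x\vee y)\ge f((x-\delta\mathbf 1)^+)+f(y)$.

For (d), take $x=\Lambda\mathbf 1_B$ with $\Lambda$ large and $y=\tau\mathbf 1_C$. Optimal sets for $x\vee y$ contain $B$, and adding elements of $C$ does not help. Thus $f(x\vee y)=f(x)$, and (c) applies. ∎

## 3 An Approximation Scheme

**Theorem 3.1.** For each fixed $\varepsilon>0$, the probing problem has a randomized polynomial-time policy with expected payoff at least $(1-\varepsilon)\mathrm{OPT}(k)$.

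This implies Main Theorem 1. Throughout, $N=1/\varepsilon$ is an integer, and $O(\cdot)$ hides absolute constants. The main work is the following lemma, whose proof occupies Sections 4–6.

**Lemma 3.2 (Additive Approximation).** For each fixed $\varepsilon$ there is $k_0$ with the following property. If $k\ge k_0$ and $\mathbb EX_e\le1/k$ for all $e$, then a randomized polynomial-time policy earns $\mathrm{OPT}(k)-O(\varepsilon)$ in expectation.

*Proof of Theorem 3.1.* If $k\ge|E|$, probe everything. If $k$ is bounded by a constant, use dynamic programming over all histories. Otherwise let $k_1=\lfloor\varepsilon k\rfloor$ and $k'=k-k_1$.

First, $\mathrm{OPT}(k')\ge(1-\varepsilon)\mathrm{OPT}(k)$. Indeed, take $N$ disjoint blocks of $k_1$ time steps of an optimal policy. By Lemma 2.1(a), erasing the outcomes of some block loses at most $\varepsilon\,\mathrm{OPT}(k)$ in expectation. The probes of that block can then be replaced by simulated draws.

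Our policy starts with $k_1$ greedy probes, each maximizing the expected gain $\mathbb E(X_e-\theta_e(x))^+$ at the observed vector $x$. Let $\mu$ be the largest expected gain that remains. Thresholds only increase, so each greedy probe had expected gain at least $\mu$. Hence $k_1\,\mathbb E\mu\le\mathrm{OPT}(k)$.

Maximizing out the probed elements and normalizing gives a residual probing problem in which every mean is at most $\mu$. If $\mu=0$, we stop. Otherwise we rescale and apply Lemma 3.2 with accuracy $\varepsilon^2$. This solves the residual problem with quota $k'$ up to an error $O(\varepsilon^2)k'\mu$.

A residual policy can imitate any policy for the original problem by reusing stored outcomes. Our expected payoff is therefore at least

$$\mathrm{OPT}(k')-O(\varepsilon^2)\,k'\,\mathbb E\mu\ \ge\ (1-O(\varepsilon))\,\mathrm{OPT}(k).$$

Rescaling $\varepsilon$ completes the proof. ∎

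## 4 Small Outcomes

In this section $X_e\le\delta$ and $\mathbb EX_e\le1/k$ for all $e$, where $1/k\le\delta\le\varepsilon^6$. For $i=0,\dots,N$, define

$$\lambda_i=\frac{i}{Nk},\qquad\sigma^i_e=\min\{\sigma\ge0:\mathbb E(X_e-\sigma)^+\le\lambda_i\},\qquad\Phi_i=\mathbb Ef(X\wedge\sigma^i).$$

Let $L(t)=\min_i(\lambda_it+\Phi_i)$. Since $\sigma^N=0$, we have $L(t)\le1$ for $t\le k$.

Fix a quota $t\le k$. After $s$ probes, with observed vector $x$ and unprobed set $A$, put

$$\Gamma_i=\mathbb Ef\big(x+(X\wedge\sigma^i)_A\big)+\lambda_i(t-s).$$

If $f(x+\sigma^i_A)>f(x)$, *rule $i$* takes an optimal set for $x+\sigma^i_A$ and proposes an unprobed member $e$ with $\sigma^i_e>0$. Otherwise it makes no proposal.

**Lemma 4.1.**

(a) No probe increases any $\Gamma_h$ in expectation. A probe proposed by rule $i$ changes $\Gamma_h$ by at least $\lambda_i-\lambda_h$ in expectation, for every $h\ge i$.

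(b) If rule $i$ makes no proposal, then $\Gamma_h=f(x)+\lambda_h(t-s)$ for all $h\ge i$.

(c) The sequence $\Gamma_0,\dots,\Gamma_N$ is convex.

*Proof.* Let $\theta$ be the threshold of $e$ at $x+(X\wedge\sigma^h)_{A-e}$. Probing $e$ changes $\Gamma_h$ in expectation by

$$\mathbb E\big(X_e-\max(\sigma^h_e,\theta)\big)^+-\lambda_h\le0.$$

If rule $i\le h$ proposes $e$, then $\theta\le\theta_e(x+\sigma^i_{A-e})\le\sigma^i_e$ and $\sigma^h_e\le\sigma_e^i$. The expectation above is then at least $\mathbb E(X_e-\sigma^i_e)^+=\lambda_i$. This proves (a), and (b) follows from monotonicity.

By (a) and (b), $\Gamma_i$ is the maximum, over continuations with no quota, of the expected payoff plus $\lambda_i$ times the expectation of $t$ minus the total number of probes. Following rule $i$ attains it. A maximum of affine functions of $\lambda_i$ is convex. ∎

**Lemma 4.2 (Hard Quota).** A randomized polynomial-time policy makes at most $t$ probes and earns $L(t)-O(\varepsilon)$ in expectation.

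*Proof.* Keep a pointer $i$, initially $1$, and repeat these steps.

1. Compute estimates $\tilde\Gamma_h$ within $\delta$ of all $\Gamma_h$.
2. While $i<N$ and $\tilde\Gamma_{i+1}\le\tilde\Gamma_i$, increase $i$.
3. Stop if $s=t$ or rule $i-1$ makes no proposal. Otherwise probe its proposal.

Payoffs lie in $[0,|E|\delta]$. Polynomially many samples therefore make all estimates accurate, except with probability $\varepsilon/|E|$. Clipping the estimates to the accurate range changes the expected payoff by at most $\varepsilon$, so we analyze the clipped process.

We track $\Gamma_i$ at the current pointer. After the first execution of Step 2, it is at least $L(t)$. Each probe lowers it by at most $\varepsilon/k$ in expectation.

After Step 2, either $i=N$ or $\Gamma_i-\Gamma_{i+1}\le2\delta$. A probe changes each $\Gamma_h$ by at most $2\delta$. By convexity, every later increase of the pointer loses at most $6\delta$. Thus at termination

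$$\mathbb E\,\Gamma_i\ge L(t)-\varepsilon-6N\delta.$$

It remains to bound $\Gamma_i-f(x)$ at termination. If $s=t$, then $\Gamma_N=f(x)$, and convexity gives $\Gamma_i-f(x)\le2N\delta$.

Otherwise Lemma 4.1(b) gives $\Gamma_i-f(x)=i(\Gamma_i-\Gamma_{i-1})$. For $i=1$ this is at most $\varepsilon$. For $i>1$, the difference $\Gamma_i-\Gamma_{i-1}$ was at most $2\delta$ when the pointer reached $i$. By Lemma 4.1(a), it has had non-positive drift since then.

Let $M_h$ be the martingale part of the process $\Gamma_h-\Gamma_{h-1}$. Each increment is a centered 1-Lipschitz function of the probed $X_e$, so its variance is at most $\delta/k$. Doob's inequality gives $\mathbb E\max_s|M_h(s)|\le2\sqrt\delta$. The final difference is at most $2\delta+2\sum_h\max_s|M_h(s)|$. Consequently

$$\mathbb E[\Gamma_i-f(x)]\le\varepsilon+2N\delta+4N^2\sqrt\delta=O(\varepsilon).\qquad∎$$

## 5 Interchangeable Elements

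Fix an integer $j$ and positive constants $V,\eta,\gamma$. A *context* is a set $B$ with $|B|\le j$ and $u(B)$ finite. Let $\alpha_C(B)=\min_{e\in C}d(e\mid B)$.

**Definition 5.1 (Uniform Class).** A set $C$ with $|C|\ge2j$ is *uniform* if, for every context $B$ with $\alpha_C(B)\le V$, at most $\gamma|C|$ of its elements have $d(e\mid B)>\alpha_C(B)+2\eta$.

So a random member of a uniform class is usually almost as useful as its best member.

**Lemma 5.2 (Partition).** Any subset of $E$ can be partitioned in polynomial time into uniform classes and discarded elements. The numbers of classes and of discarded elements are bounded in terms of $j,V,\eta,\gamma$ alone.

The proof rests on the absence of long chains.

**Observation 5.3.** There is $\ell=\ell(j,V,\eta)$ with the following property. Suppose elements $e_1,\dots,e_l$ and contexts $B_1,\dots,B_l$ satisfy

$$d(e_i\mid B_i)\le V+\eta\qquad\text{and}\qquad d(e_h\mid B_i)>d(e_i\mid B_i)+\eta\quad(h>i).$$

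Then $l\le\ell$.

*Proof.* The elements are distinct. Cover $[0,V+\eta]$ by boundedly many intervals of length $\eta/2$. It suffices to bound a subsequence whose values $d(e_i\mid B_i)$ lie in one interval $[a,a+\eta/2]$. Renumber it, put $\tau=a+\eta$, and let $T_i=\{e_h:h>i\}$.

Compare $\tau\mathbf 1_{T_i}$ with $\tau\mathbf 1_{T_i+e_i}$ after giving all coordinates of $B_i$ a very large value. No element of $T_i$ is then worth adding to $B_i$, while $e_i$ gains at least $\eta/2$. By submodularity,

$$f(\tau\mathbf 1_{T_i+e_i})-f(\tau\mathbf 1_{T_i})\ge\eta/2.$$

Summing gives $f(\tau\mathbf 1_{T_1})\ge|T_1|\eta/2$. Lemma 2.1(d), applied to $B_1$, gives $f(\tau\mathbf 1_{T_1})\le\tau j$. Hence $|T_1|\le2\tau j/\eta$. ∎

*Proof of Lemma 5.2.* Fix an integer $r\ge\max(2j,(\ell+1)/\gamma)$. For the current set $C$ and each context with $\alpha_C(B)\le V$, define

$$D_a(B)=\{e\in C:d(e\mid B)>\alpha_C(B)+a\eta\}\qquad(a=1,2).$$

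We extract disjoint *layers* of $r$ elements, one element at a time. For each nonempty subset $T$ of the current partial layer that lies in some $D_2(B)$, fix one such context $B_T$. The next element must be unused and lie outside all the sets $D_1(B_T)$.

When no such element exists, output the union of the completed layers as one class, if it is nonempty, and discard the partial layer. The unused elements are covered by at most $2^r$ sets $D_1(B_T)$. Assign each to one of these sets, and recurse on the resulting parts.

*The class is uniform.* Suppose $e_1,\dots,e_l$, in order of insertion, lie in one layer and in one set $D_2(B)$. Each proper prefix $T=\{e_1,\dots,e_h\}$ then has a context with $T\subseteq D_2(B_T)$ and $e_{h+1}\notin D_1(B_T)$. Observation 5.3 applies to $e_l,\dots,e_2$, so $l\le\ell+1\le\gamma r$. Passing from $C$ to the output class can only increase $\alpha$, so the class is uniform.

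*The recursion is bounded.* Along a branch $C_1\supseteq C_2\supseteq\cdots$, let $B_i$ be the context that defines $C_{i+1}$, and let $e_i\in C_i$ attain $\alpha_{C_i}(B_i)$. Observation 5.3 bounds the depth by $\ell$. Each call has at most $2^r$ children and discards fewer than $r$ elements. Contexts can be enumerated because $j$ is constant. ∎

## 6 General Outcomes

We now prove Lemma 3.2. Since $\mathbb EX_e\le1/k$, every policy earns at most $1$ in expectation.

### 6.1 The Policy

Write $X_e=Q_e(R_e)$, where $R_e$ is uniform on $(0,k]$ and $Q_e$ is non-increasing. On probing $e$, a policy can sample the interval containing $R_e$ from its conditional law. We have $\int Q_e\le1$, so $Q_e(s)\le1/s$.

**Parameters.** Given a positive integer $K$, divide $(0,K]$ into the cell $(0,\varepsilon]$ and cells of length $\varepsilon^2$. Define the *top value* $T_e$ as a function of $R_e$. Take the mean of $Q_e$ on the first cell and its infimum on every other cell, and round down to a multiple of $\varepsilon/K$. Put $T_e=0$ when $R_e>K$.

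This function is the *type* of $e$. Since $T_e\le1/\varepsilon$, the number of types is at most a constant $\Theta$. Let $b_e=\mathbb ET_e$ and $X^{\rm top}_e=X_e\mathbf 1[R_e\le K]$. Telescoping over the cells gives

$$0\le\mathbb EX^{\rm top}_e-b_e\le2\varepsilon/k.\tag{2}$$

Set

$$K'=K/\varepsilon^6,\quad j=K'/\varepsilon,\quad\eta=\varepsilon/j,\quad V=j/\varepsilon+2,\quad\gamma=\varepsilon/(2j\Theta).$$

Apply Lemma 5.2 to each type. Let the constant $M\ge1$ bound the total number of classes and discarded elements, and set $K''=Mj/\varepsilon$.

Define $K_1=1$ and $K_{h+1}=K_h''$, and let $k_0=K_{N+1}$. The policy takes $K=K_h$ for a uniformly random $h\in[N]$.

**Blocked and free elements.** A class $C$ is *blocked* if $\alpha_C(B)>\eta$ for some context $B$, and *free* otherwise. Let $H$ and $U$ be the unions of the blocked and free classes. In every context, at most a $\gamma$ fraction of the free elements of any type have $d(e\mid B)>3\eta$.

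A type is *abundant* if it has at least $2k$ free elements. Let $w$ be the largest $b_e$ of an abundant type, or $0$ if there is none. Let $Z\subseteq U$ consist of the free elements of the other types, so $|Z|\le2k\Theta$.

**The small instance.** Define

$$S_e=\frac{kb_e}{K'}\mathbf 1[R_e\le K'],\qquad W_e=X_e\mathbf 1[R_e>K''],\qquad\hat X_e=S_e+W_e.$$

Thus $S_e$ spreads the top value over a more likely event, and $W_e\le1/K''$.

The small instance consists of $U$ with outcomes $\hat X$, together with $k$ *dummy* elements of sure value $w$ that do not affect $u$. It satisfies the assumptions of Section 4 with $\delta=1/K'$. From now on, $\sigma^i$, $\Phi_i$ and $L$ refer to this instance. In particular,

$$\Phi_i=\mathbb Ef\big((\hat X\wedge\sigma^i)_U\big)+k(w-\lambda_i)^+.\tag{3}$$

**The dynamic program.** Call a probe a *hit* if $R_e\le K$. A state records the number of probes made in each blocked class, and the class and top value of each of the first $j$ hits. An action probes an unexhausted blocked class, subject to the quota, or stops.

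Let $\hat f$ be the largest payoff obtainable by assigning some of the recorded values to distinct elements of their classes. Stopping after $t$ probes earns $\hat f+L(k-t)$. Let $\mathrm{DP}$ be the optimal value.

There are polynomially many states, and $\hat f$ can be found by enumeration. We estimate $L$ within $\varepsilon$ with probability $1-\varepsilon$, which costs $O(\varepsilon)$.

**Algorithm 1.**

- **Phase A.** Follow the dynamic program, taking the elements of each class in uniformly random order. Let $t$ be the number of probes made.
- **Phase B.** Run Lemma 4.2 on the small instance with quota $k-t$. Reserve one probe for each dummy that it requests.
- **Phase C.** Let $B$ be an optimal subset of the recorded hits of Phase A, under their top values. While $|B|<j$ and reserved probes remain, probe a new free element $e$ of the best abundant type with $d(e\mid B)\le3\eta$. If it is a hit, add it to $B$.

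The element needed in Phase C exists because $(1-\gamma)2k\ge k$. If no type is abundant, Phase C is skipped. At most $k$ probes are made in every run. The next two lemmas prove Lemma 3.2.

### 6.2 The Value of the Policy

**Lemma 6.1.** For each choice of $h$, Algorithm 1 earns $\mathrm{DP}-O(\varepsilon)$ in expectation.

*Proof.* Elements of one class have the same type. The trajectory of the dynamic program is therefore independent of the random orders. Condition on this trajectory, and take representatives attaining $\hat f$. Their $u$-value is at least $-j/\varepsilon$.

Replace the representatives, one at a time, by the elements that actually produced the hits. Suppose each earlier replacement lost at most $2\eta$. The current set has $u$-value at least $-V$, so removing the next representative leaves a context with $\alpha_C\le V$.

Given the earlier replacements, the actual element is uniform on $C$ minus fewer than $j$ elements. Except with probability $2\gamma$, it too loses at most $2\eta$. Hence Phase A earns at least $(1-2\gamma j)\hat f-2j\eta$ in conditional expectation, measured in top values. Since $\mathbb E\hat f\le1$, the expected loss is $O(\varepsilon)$.

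Phase B earns $L(k-t)-O(\varepsilon)$ in the small instance, counting $w$ per dummy.

Each probe of Phase C has expected top value $w$, and the additions to $B$ cost at most $3\eta j=3\varepsilon$ in total. The phase ends early only if Phases A and C produce $j$ hits, which has probability at most $K/j\le\varepsilon$. Since $wk\le1$, Phase C recovers the value of the dummies up to $O(\varepsilon)$.

Let $x$ contain the top values from Phases A and C, and let $y$ contain the values $\hat X_e$ from Phase B. By Lemma 2.1(c),

$$\mathbb Ef(x+y)\ge\mathbb Ef(x)+\mathbb Ef(y)-K/K'\ge\mathrm{DP}-O(\varepsilon).$$

Finally, Phases A and C use only the cell of each $R_e$. Phase B uses only $W_e$ and whether $R_e\le K'$. Given these observations, every probed $X_e$ has conditional mean at least $(x+y)_e$. As $f$ is convex and non-decreasing, the true expected payoff is at least $\mathbb Ef(x+y)$. ∎

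### 6.3 An Upper Bound on the Optimum

**Lemma 6.2.** $\mathrm{OPT}(k)\le\mathbb E_h\,\mathrm{DP}+O(\varepsilon)$.

*Proof.* Let $P$ be the set probed by an optimal policy.

*Step 1: separating the outcomes.* Erase all outcomes with $K<R_e\le K''$. These bands are disjoint for different $h$, so the average loss is at most $\varepsilon$ by Lemma 2.1(a). Erasing the discarded elements loses at most $M/k\le\varepsilon$. The remaining payoff is at most

$$f(X^{\rm top}_{P\cap H})+X^{\rm top}(P\cap U)+f(W_H)+f(W_{P\cap U}).$$

Apply Lemma 2.1(d) to each blocked class with $\tau=1/K''\le\eta$. It gives $f(W_H)\le Mj/K''=\varepsilon$.

Let $A=\{e\in P\cap H:R_e\le\varepsilon\}$. For the other elements of $P\cap H$ we have $X_e^{\rm top}\ge T_e$, so (2) gives

$$\mathbb Ef(X^{\rm top}_{P\cap H})\le\mathbb E\big[f(T_{(P\cap H)\setminus A})+T(A)\big]+2\varepsilon.$$

The bracket equals $f(T_{P\cap H})$ if $A$ is empty. Otherwise it exceeds $f(T_{P\cap H})$ by at most $T(P-a)$, for any $a\in A$. Summing over ordered pairs of distinct time steps bounds the expected excess by $k^2(\varepsilon/k)(1/k)=\varepsilon$. With expectations also over $h$, we obtain

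$$\mathrm{OPT}(k)\le\mathbb E\big[f(T_{P\cap H})+b(P\cap U)+f(W_{P\cap U})\big]+O(\varepsilon).\tag{4}$$

*Step 2: spreading the top values on $Z$.* Go through the probes in $Z$ in order, starting from $B=\emptyset$. Call a probe *eligible* if $|B|<j$ and $d(e\mid B)\le3\eta$. Add an eligible element to $B$ when $R_e\le K'$.

The contexts of size below $j$ that occur exclude at most $j\gamma|Z|\le\varepsilon k$ elements in total. The size of $B$ reaches $j$ with probability at most $K'/j=\varepsilon$. So at most $2\varepsilon k$ probes are ineligible in expectation.

An eligible probe adds $b_e$ to $S(B)$ in expectation, and $u(B)\ge-3\varepsilon$. Hence $\mathbb Ef(S_{P\cap Z})\ge\mathbb E\,b(P\cap Z)-5\varepsilon$. By Lemma 2.1(c) and $K'/K''\le\varepsilon$, the last two terms in the bracket of (4) have expectation at most $\mathbb E\,\Xi+6\varepsilon$, where

$$\Xi=f(S_{P\cap Z}+W_{P\cap U})+b\big(P\cap(U\setminus Z)\big).$$

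*Step 3: bounding $\Xi$ in each run.* For each $i$, capping the coordinates at $\sigma^i$ gives

$$\Xi\le f\big((\hat X\wedge\sigma^i)_U\big)+\sum_{e\in P\cap U}\rho_e,\qquad\rho_e=\begin{cases}(\hat X_e-\sigma^i_e)^+&e\in Z,\\(W_e-\sigma^i_e)^++b_e&e\notin Z.\end{cases}$$

We claim that $\mathbb E\rho_e\le\max(\lambda_i,w)+\varepsilon/k$. For $e\in Z$, this follows from the definition of $\sigma^i_e$. If $e\notin Z$ and $\sigma^i_e\ge1/K''$, then $\rho_e=b_e\le w$. In the remaining case,

$$\lambda_i\ge\mathbb E(\hat X_e-\sigma^i_e)^+\ge\mathbb E\rho_e-\sigma^i_eK'/k\ge\mathbb E\rho_e-\varepsilon/k.$$

Together with (3), this yields

$$\Xi\le\lambda_i|P\cap U|+\Phi_i+\varepsilon+\mathrm{err}_i,$$

where $\mathrm{err}_i$ is a sum of two centered terms.

The first is the martingale $\sum_{e\in P\cap U}(\rho_e-\mathbb E\rho_e)$, which has variance at most $\delta$. The second is $f(Y)-\mathbb Ef(Y)$ for $Y=(\hat X\wedge\sigma^i)_U$. The Efron–Stein inequality [2] and Lemma 2.1(a) give

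$$\operatorname{Var}f(Y)\le\mathbb E\sum_e\big(f(Y)-f(Y_{E-e})\big)^2\le\delta\,\mathbb Ef(Y)\le\delta\Phi_i.$$

In each run, choose $i$ attaining $L(k-|P\cap H|)$. Such an index has $\Phi_i\le1$. Summing $\mathbb E|\mathrm{err}_i|\le2\sqrt\delta$ over all indices with $\Phi_i\le1$ gives

$$\mathbb E\,\Xi\le\mathbb EL(k-|P\cap H|)+O(\varepsilon).$$

*Step 4: comparison with the dynamic program.* The optimal policy's probes in $H$ define a randomized policy for the dynamic program. We have $f(T_{P\cap H})\le\hat f$ up to the top values obtained after the $j$-th hit, whose expectation is at most $K/j\le\varepsilon$. Therefore, for each $h$,

$$\mathbb E\big[f(T_{P\cap H})+L(k-|P\cap H|)\big]\le\mathrm{DP}+\varepsilon.$$

Combining the four steps proves the lemma. ∎

## 7 An Optimal Greedy Policy

We turn to the setting of Main Theorem 2. Let $v_i(S)$ be the decrease in agent $i$'s basis cost when its set of successful upgrades is $S$. By Section 2, $v_i$ is monotone and M♮-concave. The agent's contribution to the saving is $g_i(v_i(S))$, with $g_i$ concave and non-decreasing.

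An agent's *greedy element* is an unattempted element of largest marginal $v_i$-value, with ties broken by a fixed order. *Adaptive greedy* attempts the greedy element of the agent with the largest expected immediate saving.

### 7.1 Single Agent Upgrading

Drop the index $i$, and let $G=g\circ v$ and $q=1-p$. We charge $c_t$ for the $t$-th attempt, where $0\le c_1\le c_2\le\cdots$, and write $C(t)=c_1+\dots+c_t$. A policy may stop at any time. It maximizes the expectation of $G(S)-C(t)$ on stopping.

For successes $S$ and available elements $A$, the *index* is $I(S,A)=p\max_{e\in A}(G(S+e)-G(S))$, or $0$ if $A$ is empty. Since $G$ is submodular, the index never increases. Stopping after $t$ attempts is thus optimal exactly when $I\le c_{t+1}$.

**Lemma 7.1.** It is optimal to attempt the greedy element until $I\le c_{t+1}$.

*Proof.* Add a small positive linear perturbation to $v$ that respects the tie-breaking order and gives all sets distinct values. We may take $g$ continuous, and there are finitely many deterministic policies. The existence of an optimal policy that follows the greedy order therefore passes to the limit.

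Let $\operatorname{val}(S,A,t)$ be the optimal value. We use induction on $|A|$, and may assume $S=\emptyset$ and $t=0$. Let $a$ be the greedy element and let $x\ne a$. We show that starting with $a$ is at least as good as starting with $x$.

This is clear if $I(\emptyset,A-x)\le c_2$, since it is then optimal to stop after $x$. Otherwise, by induction, a failure of $x$ is followed by $a$. Compare this with following a failure of $a$ by $x$. Define

$$\begin{aligned}\xi(B,D,t)&=\operatorname{val}(B+x,D+a,t)-q\operatorname{val}(B+x,D,t+1),\\\psi(B,D,t)&=\operatorname{val}(B+a,D+x,t)-q\operatorname{val}(B+a,D,t+1).\end{aligned}$$

The advantage of starting with $a$ is at least $p(\psi-\xi)$ at $(\emptyset,A-a-x,1)$.

*Aligned pairs.* Call disjoint sets $B,D\subseteq A-a-x$ *aligned* if $B+x$ is the best set of its size that contains $x$, within $B\cup D\cup\{a,x\}$. The initial pair is aligned.

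For an M♮-concave function with distinct values, the best sets of successive sizes are nested. Also, the exchange inequality for two sets of equal size always holds with a swap [13]. Consequently, every nonempty best set contains $a$, and forcing $x$ changes a best set by at most one swap.

For an aligned pair, $B+a$ is therefore the best set of its size, so $G(B+a)\ge G(B+x)$. Let $b$ be the greedy element at $(B+x,D+a)$. If $b\ne a$, then both $(B+b,D-b)$ and $(B,D-b)$ are aligned. In particular, $b$ is also greedy at $(B+a,D+x)$. Superscripts $+$ and $-$ refer to these two pairs at time $t+1$.

We prove $\xi\le\psi$ for all aligned pairs by induction on $|D|$. Write $I_x=I(B+x,D+a)$, $I_a=I(B+a,D+x)$ and $c=c_{t+2}$. When $I_x>c_{t+1}$, attempting $b$ is optimal by the outer induction, so

$$\xi=p\operatorname{val}(B+a+x,D,t+1)\ \text{ if }b=a,\qquad\xi\le p\xi^++q\xi^-\ \text{ if }b\ne a.\tag{5}$$

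*Case 1: $I_x\le c_{t+1}$.* Here

$$\xi=p\big(G(B+x)-C(t)\big)+qc_{t+1}.\tag{6}$$

Running any policy one step earlier saves at least $c_{t+1}$. Hence $\psi\ge p(G(B+a)-C(t))+qc_{t+1}\ge\xi$.

*Case 2: $I_x>c_{t+1}$ and $I_a>c$.* If $b=a$, attempting $x$ in the first term of $\psi$ shows $\psi\ge\xi$. If $b\ne a$, attempting $b$ is optimal in the second term of $\psi$ and feasible in the first. Thus $\psi\ge p\psi^++q\psi^-$, and (5) and induction apply.

*Case 3: $I_x>c_{t+1}$ and $I_a\le c$.* Put $\beta=p(G(B+a)-C(t+1))+I_a$. Stopping is optimal in the second term of $\psi$, so making one greedy attempt in the first shows $\psi\ge\beta$. We prove the stronger claim $\xi\le\beta$, again by induction on $|D|$.

If $b=a$, then (5) gives $\xi=p(G(B+a+x)-C(t+1))\le\beta$. If $b\ne a$, alignment gives

$$pG(B+x)+I_x=pG(B+x+b)\le pG(B+a+b)=pG(B+a)+I_a.\tag{7}$$

If $I_x\le c$, then $\xi=pG(B+x)+I_x-pC(t+1)\le\beta$.

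Suppose $I_x>c$. Indices do not increase, so each child falls under Case 1 or Case 3. Use (6) and (7) for a child in Case 1, and the stronger claim for a child in Case 3. Either way,

$$\xi^+\le\beta+qc,\qquad\xi^-\le\beta-pc.$$

Now (5) gives $\xi\le\beta$. ∎

### 7.2 Multiple Agent Upgrading

*Proof of Main Theorem 2.* From any state, imagine running each agent's greedy order to the end. Record the index before each attempt, and pad with zeros. These sequences are independent and non-increasing. Adaptive greedy collects their $k$ largest entries, so its expected saving $J_k$ is the expected sum of those entries.

By induction on $k$, it suffices to show that any first attempt $x$, followed by adaptive greedy, saves at most $J_k$. Let $x$ belong to agent $i$. Condition on the other agents' sequences, merged as $y_1\ge y_2\ge\cdots$. Set $c_t=y_{k+1-t}$ for $t\le k$, and make later charges prohibitively large.

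Subtract $y_1+\dots+y_k$ from both conditional sums of collected gains. Adaptive greedy then has the value of the policy in Lemma 7.1. Starting with $x$ has the value of another policy for the same single-agent problem. Lemma 7.1 completes the proof. ∎

## 8 Further Extensions

### 8.1 Minimax Objective

**Theorem 8.1.** In the setting of Main Theorem 2, always attempt the greedy element of an agent with largest $F_i(\Delta_i)$, and stop if it has none. This policy maximizes $\Pr[\max_iF_i(\Delta_i)\le z]$ for every $z$. The $F_i$ need only be non-decreasing.

*Proof.* First, for one agent with quota $k$ and no charges, greedy maximizes $\mathbb E\,g(v(S))$ for every non-decreasing $g$. This is clear for $k=1$. For $k\ge2$, repeat the proof of Lemma 7.1, noting that stopping early never helps.

The argument of Case 2 proves $\xi\le\psi$ when $b=a$ or $t\le k-2$. When $b\ne a$ and $t=k-1$, we have $\xi=pG(B+x+b)\le pG(B+a+b)\le\psi$.

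Let $\tau_i\le\infty$ be the number of greedy attempts that agent $i$ needs to reach $F_i(\Delta_i)\le z$. The stated policy succeeds exactly when $\sum_i\tau_i\le k$. By the single-agent claim, making any other attempt first can only increase that agent's total number of attempts in the stochastic order. The other $\tau_i$ are independent and unaffected. Induction on $k$ finishes the proof. ∎

### 8.2 Non-Adaptive Plans

**Theorem 8.2.** There is a constant $p>0$ such that, unless P = NP, choosing a fixed set of $k$ attempts to maximize the expected saving has no PTAS. This holds for one graph, default costs $1$, upgraded costs $0$ and success probability $p$.

*Proof.* For some $\kappa>0$, it is NP-hard to distinguish whether a $\nu$-vertex graph of maximum degree three has a vertex cover of size $\tau$ or needs at least $\tau+\kappa\nu$ vertices [3]. Subdividing every edge twice preserves such a gap and removes all triangles.

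Add a vertex adjacent to all others, and let $k$ be the new number of edges minus $\tau$. Triangles now correspond to the old edges. A plan with $k$ edges saves $pk$ minus the expected nullity of its successful edges.

If a cover of size $\tau$ exists, omit the edges joining it to the new vertex. No triangle remains, and there are at most $2\nu3^l$ cycles of length $l$. For small $p$, the expected nullity is $O(\nu p^4)$.

In the other case, every plan with $k$ edges contains at least $\kappa\nu$ triangles. Each triangle shares an edge with at most four others. Any plan with that many triangles therefore has expected nullity at least $\kappa\nu p^3/5$.

Since $k\le3\nu$, a small constant $p$ gives a constant relative gap. Counting the triangles in a near-optimal plan, padded to $k$ edges, distinguishes the two cases. ∎

## 9 Conclusion

With independent random outcomes, the expected total saving in matroid upgrading can be approximated arbitrarily well by an adaptive policy. When attempts fail with a probability that depends only on the agent, greedy is exactly optimal, including for fairness objectives.

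We have not obtained an approximation scheme that combines arbitrary distributions with nonlinear $F_i$, or one that allows attempts of different prices. It also remains open whether the exponent in Theorem 3.1 can be made independent of $\varepsilon$.
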